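\documentclass[journal]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newtheorem{remark}{\bf Remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\begin{document}
\title{When talk replaces reputation among strangers in unreliable MANETs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish nodes in a mobile ad hoc network (MANET) are usually induced to forward packets by a reputation record or a currency, and both need infrastructure.
We show that the one-hop forwarding game needs neither.
In our model $N$ anonymous nodes meet in random pairs, stay for $T$ slots, and are replaced by newcomers who know nothing about past play.
Packets are lost with probability $p_e$, and observations are wrong with probability $\mu\in(0,1/2)$.
Partners can exchange costless, error-free but unverifiable messages before and after forwarding.
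If the benefit-to-cost ratio exceeds $1/(1-p_e)$, then for every $\varepsilon>0$, a lifetime and a message length that do not depend on $N$ suffice for every large network to forward a fraction $1-\varepsilon$ of its packets, after a start-up of $O(\log N)$ slots.
The strategies form an exact Nash equilibrium under stranger matching, where nothing a node does can reach any of its later partners, and an $O(1/N)$-equilibrium under uniform matching.
The network generates a secret by itself, preserves it through the turnover of nodes, and pays relays with pieces of it.
Under stranger matching, the threshold is sharp, and the messages after forwarding and the logarithmic start-up are necessary.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} self-organized mobile ad hoc network (MANET) works only if its nodes spend their own energy on the packets of others.
The nodes have different owners, they join and leave, and in a large network two of them will hardly ever meet twice.
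A relay that drops a packet therefore has little to fear from its victim.
The basic problem is to make forwarding worthwhile without bringing back the central authority that such a network is meant to do without.

Two families of solutions are well known.
Pricing schemes pay the relay, and protect the currency by tamper-resistant hardware or a clearance service \cite{Buttyan,Zhong}.
Reputation schemes attach a record of past behavior to each node \cite{Michiardi}.
For unreliable channels, Tang, Li and Li \cite{Tang} adapted indirect reciprocity \cite{Ohtsuki} to packet forwarding.
With benefit $b$, cost $c$, loss probability $p_e$ and reputation error $\mu$, they showed that discriminating relays are evolutionarily stable against unconditional ones when $b/c>1/[(1-2\mu)(1-p_e)]$.
They motivate the model by brief encounters of anonymous nodes.
Yet their mechanism announces every new reputation to the whole network, and it needs identities that cannot be forged.

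Game theory has long asked how much of this machinery can be removed.
Kandori \cite{Kandori} and Ellison \cite{Ellison} sustained cooperation among anonymous players by punishments that spread until they return to the deviator.
Folk theorems for anonymous matching were proved by Deb \cite{Deb} with cheap talk, and by Deb, Sugaya and Wolitzky \cite{DSW} without it.
These results fix the population and then let the players become patient.
When some players never cooperate, Sugaya and Wolitzky proved an impossibility theorem for large anonymous groups \cite{SWapples}.
They restored cooperation with observable identities and cheap talk, for horizons much longer than the logarithm of the population size \cite{SWtalk}.
When the population grows and the horizon stays fixed, the positive results known to us supply records of past play \cite{Takahashi,Heller,Clark} or money \cite{Araujo}.
Some such device is commonly regarded as necessary, because a deviation can no longer come back to its author; see, for example, \cite{Araujo,Pei}.
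This leaves the question that matters for a self-organized MANET: can anonymous nodes with bounded lifetimes and noisy observations enforce cooperation by themselves, however large the network is?

In this work we show that they can.
Each slot has a password, which is the sum of many shares.
The shares arise from the private coin tosses of the nodes and are preserved by a majority rule, although every node soon leaves.
Two nodes serve each other when they announce the same password, and a relay that is seen to forward receives a few shares of future passwords.
The knowledge of a node thus acts as a reputation that it carries itself and cannot forge.
This differs from earlier schemes in three respects.
There are no identities, records, tokens, initial keys or computational assumptions.
No punishment travels through the network.
Finally, the lifetime and the message length do not depend on the network size $N$.

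Our contributions, for costless and error-free control messages, newcomers ignorant of past play, and $0<\mu<1/2$, are the following.\\
$~~~\bullet$ If $b/c>1/(1-p_e)$, then for every sufficiently long fixed lifetime and all large $N$, nearly all packets are forwarded after $O(\log N)$ slots.
The strategies form an exact Nash equilibrium under stranger matching, and an $O(1/N)$-equilibrium under uniform matching (Theorem~1).\\
$~~~\bullet$ Under stranger matching, no equilibrium has any forwarding if $b/c<1/(1-p_e)$, or if the nodes cannot talk after forwarding.
A start-up of order $\log N$ is also unavoidable (Theorem~2).

Several ingredients have precedents.
Secret sharing goes back to Shamir \cite{Shamir}, and URSA \cite{Luo} uses it, with identities and public-key cryptography, for access control in MANETs.
Majority consensus and its spontaneous breaking of ties are studied in \cite{Doerr,Becchetti}, and Lemma~1 adapts that kind of analysis.
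Robson \cite{Robson} introduced the secret handshake, and Nettle and Dunbar \cite{Nettle} argued by simulation that dialects hinder mobile free riders.
What is new here is the use of a self-generated secret as the means of payment, and the proof that this is an equilibrium.

Section II defines the game.
Section III constructs the equilibrium, and Section IV proves the matching limits.
Section V discusses the result.

\section{Modeling packet forwarding among strangers}
\subsection{Game model with turnover}
The network has an even number $N$ of positions, and time slots $t=1,2,\ldots$
Position $i$ receives a new node in slot $1$ and in every slot $t\equiv i \pmod T$.
Thus every node, apart from the first occupants, stays for $T$ slots, at ages $0,\ldots,T-1$.
A newcomer knows the game and the slot number, but nothing about past play.
In each slot the positions are paired by an independent, uniformly random perfect matching.
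A node does not observe the position, age or history of its partner.

\textbf{Definition 1}:
A meeting has three steps, and the two nodes move simultaneously in each.\\
\textit{(I)} Each node sends a message, its \emph{hello}.\\
\textit{(II)} Each node forwards or drops the packet of the other.
Forwarding costs $c>0$ and delivers the packet with probability $1-p_e$, where $0\le p_e<1$.
A delivery is worth $b$ to the owner of the packet.
The owner observes only a private signal, $f$ for delivered and $d$ for not delivered, which is wrong with probability $\mu\in(0,1/2)$.\\
\textit{(III)} Each node sends a second message, its \emph{acknowledgment}.

Messages belong to finite sets.
They cost nothing and arrive without error, and a node may send any message it likes.
All noise is independent.
Write
\[
B=b(1-p_e),\quad p_0=\mu,\quad p_1=\mu+(1-2\mu)(1-p_e).
\]
The signal is $f$ with probability $p_1$ after forwarding and $p_0$ after dropping, and $\mu=p_0<p_1\le 1-\mu$.
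Each node maximizes its expected total payoff.
Step \textit{(II)} is the forwarding game of \cite{Tang}, with the error $\mu$ acting on a private observation instead of a public reputation.

\subsection{Why stranger matching?}
We want to exclude any punishment that returns to a node through third parties.

\textbf{Definition 2}:
A scheduled meeting in slot $t$ is an \emph{echo} if a chain of scheduled meetings in slots $t-T<t_1'<\cdots<t_r'<t$ leads from one of its two positions to the other.
Under \emph{uniform matching} all meetings take place.
Under \emph{stranger matching} the echoes are cancelled, and their nodes stay idle for that slot.

Whatever the past, a given position is in an echo with probability at most $2^T/(N-1)$.
Stranger matching therefore cancels only $O(1)$ meetings per slot on average.
Under it, nothing a node does can affect the history of any later partner.
Matchings with this property have been designed in order to remove repeated-game incentives \cite{Kamecke,Aliprantis}.

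\textbf{Definition 3}:
A strategy maps the private histories of a node to random moves.
A profile is a \emph{$\Delta$-equilibrium} if no node can raise its expected total payoff by more than $\Delta$ with any other strategy.
For $\Delta=0$ it is a Nash equilibrium.

We often use the following locality property.
Fix $H$, and condition on the \emph{state} at the start of a slot, that is, on all past matchings and histories.
Events at a position during the next $H$ slots are determined by its \emph{cone}, the at most $2^H$ positions from which a chain of meetings in these slots leads to it.
Expose the cones of boundedly many positions backward in time.
Each new partner is uniform up to an error $O(1/N)$.
Hence, outside an event of probability $O(1/N)$, no exposed meeting is cancelled, no position appears twice, and the exposure agrees with independent uniform draws.
This has two consequences under either matching.\\
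\textit{(L1)} The average of bounded statistics of these slots, taken over order $N$ positions, has conditional variance $O(1/N)$.\\
\textit{(L2)} Up to total variation $O(1/N)$, the partners of one node arrive with conditionally independent histories, whose laws do not depend on how that node behaves.

\section{Cooperation enforcement with a self-generated secret}
Throughout this section $B>c$ and $\varepsilon>0$ are fixed.
We first choose constants that depend on neither $T$ nor $N$:
\begin{gather*}
\eta=\min\Big\{\frac{\varepsilon}{4},\frac14,\frac{B-c}{2B}\Big\},\qquad w=(1-\eta)B-c>0,\\
K=\max\{40,\lceil 8/\eta\rceil\},\quad \delta=\frac{w}{200B},\quad \nu=2^{-3(K+2)},\\
\beta=\frac{\eta\delta}{24(K+2)},\qquad \phi_+=\frac{\delta}{K+1},\\
\phi=\beta\phi_+/2,\qquad \phi_-=\nu\phi/2.
\end{gather*}
Next take $x$ so large that
\begin{equation}\label{eq:x}
4e^{-xp_1/2}\le\beta\nu\phi_- .
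\end{equation}
Then take $\kappa\ge x/\delta$ so large that, with $\gamma=\kappa(p_1-p_0)/4$,
\begin{gather}
e^{-\kappa p_1/2}\le\phi,\qquad \kappa e^{2\kappa}\exp(-\nu\phi e^{\kappa p_1\delta/2})\le\beta,\label{eq:k1}\\
\exp(-\nu\phi_-e^{\gamma\phi_+})\le\phi_+,\qquad w\gamma\mu e^{-x}\ge 26c.\label{eq:k2}
\end{gather}
For a large lifetime $T$, put
\[
W=\lfloor T/K\rfloor,\quad L=(K+1)W>T,\quad \alpha=\kappa/W<1/2 .
\]
A \emph{word} is a string of $q=\lceil4\log_2T\rceil$ bits, and words are added bitwise modulo $2$.

Time is divided into frames of $W$ slots.
The first three slots of a frame are \emph{refresh slots}, and the others are \emph{trade slots}.
Let $a=1-(W+2)/T\ge0.95$, and let $y^*$ be the positive fixed point of the concave map $g(y)=1-(1-ay/2)^3$.
Since $g(0.6)>0.6$, we have $y^*>0.6$.
For a trade slot $t$ whose frame begins in slot $t'$, put
\[
\rho_t=\big(1-(t-t')/T\big)y^*\ge0.57,
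\]
and put $\rho_t=0$ in refresh slots.
For $t\le u$, define
\begin{equation}\label{eq:r}
r_u(t)=\prod_{s=\max\{t,u-W\}}^{u-1}(1-\alpha p_1\rho_s).
\end{equation}
For large $T$, any $n$ consecutive factors, with $n$ of order $W$, have product at most $e^{-\kappa p_1n/(2W)}$.
By periodicity, $r_u(t)$ has the same value $\bar r$ whenever $t\le u-W$, and $e^{-2\kappa}\le\bar r\le\phi$.
Set $M=\lceil\phi/\bar r\rceil$, so that
\begin{equation}\label{eq:M}
\phi\le M\bar r\le2\phi,\qquad M\le e^{2\kappa}.
\end{equation}

Each trade slot $u$ has the set of \emph{indices} $I_u=\{(u\bmod L,k):1\le k\le M\}$.
A \emph{key} $\theta$ assigns a word $\theta_i$, called a share, to every index $i$.
The \emph{password} of slot $u$ is $\sum_{i\in I_u}\theta_i$.
Since $L>T$, no password is used twice in one lifetime.

Every node keeps a \emph{book}, whose entry for each index is a word or a blank.
It \emph{holds} the indices with nonblank entries.
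The book of a newcomer is blank.
Two rules govern books and acknowledgments.

\emph{P1 (refresh)}:
In refresh slots the hello is the zero word and is ignored.
A node takes part in the refresh if it is present in all three slots; other nodes send empty acknowledgments.
In each slot, a participant includes each nonblank entry in its acknowledgment independently with probability $1/2$.
After the third slot, it rewrites every entry from the words received for that index in these slots.
From three words it takes the bitwise majority, and from one or two it takes the first.
If it received none, the entry becomes blank, except that with probability $N^{-1/4}$ the node \emph{seeds} it with a uniformly random word.

\emph{P2 (payment)}:
In a trade slot $t$ the hellos are words, and they \emph{match} if they are equal.
If they match and $t\ge t_0$, a node pays exactly when its signal is $f$.
In all other cases it pays with probability $p_1$, regardless of its signal.
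To \emph{pay} is to include in the acknowledgment, independently with probability $\alpha$, each nonblank entry that belongs to a trade slot $u\in(t,t+W]$.
Otherwise the acknowledgment is empty.

Words received as payment are remembered, but are not entered in the book.
An acknowledgment that names indices other than the permitted ones is read as empty.
The books therefore evolve independently of hellos and forwarding, and they come to agree on a key.

\begin{lemma}
Fix a large $T$, and let all nodes follow P1.
There is $t_1=O(\log N)$ such that, uniformly in $t\ge t_1$, the following holds with probability $1-o(1)$ as $N\to\infty$.
For some key $\theta$ and all slots $s\in[t,t+2T]$, all but $o(N)$ nonblank entries agree with $\theta$.
Moreover, each index is held by $(\rho_s+o(1))N$ nodes in a trade slot, and by $(ay^*+o(1))N$ participants in a refresh slot.
\end{lemma}
\begin{IEEEproof}
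See Appendix B.
\end{IEEEproof}

We set $t_0=t_1+2T$ and turn to the strategic moves.
For a node $v$ and a trade slot $u$ of its life, let $m_u(t)$ be the number of indices of $I_u$ for which $v$ has received no word before slot $t$.
The node \emph{knows} the password of slot $u$ if $m_u(u)=0$.
Put
\[
\Phi_u(t)=m_u(t)r_u(t),\qquad \tau_u=u-\lceil xW/\kappa\rceil .
\]
Thus $\Phi_u(t)$ forecasts how many missing shares will never arrive as payment, and $r_u(\tau_u)\le e^{-xp_1/2}$.

\textbf{Definition 4}:
Slot $u$ is \emph{on track} at time $t\le u$ if $\Phi_u(t)\le\phi_+$ and, in case $t\le\tau_u$, also $\Phi_u(t)\ge\phi_-$.
A node is in \emph{good standing} at time $t$ if it will still be present in slot $t+W$, and at most $2\delta W$ of its trade slots $u>t$ are off track.
Its history is \emph{clean} if it has never seeded, never had a meeting cancelled, and never received two different words for one index.

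These are properties of the private history alone.
At clean histories in slots $t\ge t_0$ we require the following.\\
\emph{R1}: A node that knows the current password sends it as its hello.\\
\emph{R2}: A node drops in refresh slots and after a mismatch.\\
\emph{R3}: A node in good standing forwards if it knows the password and both hellos equal it.

A key $\psi$ acts on histories and moves as a \emph{shift}: it adds $\psi_i$ to every word with index $i$, and $\sum_{i\in I_u}\psi_i$ to both hellos of each trade slot $u$.
All the rules commute with shifts.
A strategy is \emph{symmetric} if it also commutes with them.
Suppose that a node with a clean history lacks an index $i\in I_t$.
Shifts supported on $i$ fix its history before slot $t$, and add an arbitrary word to its hello in slot $t$.
Symmetry therefore implies a further rule.\\
\emph{R0}: At a clean history, a node that does not know the current password sends a uniformly random word.

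Let $\Sigma_v$ be the set of symmetric strategies of $v$ that follow P1, P2 and R1--R3.
The moves that remain open will be determined by a fixed point.

\subsection{Incentives of a single node}
We first study one node $v$ in an idealized setting with no $N$.
In this subsection $o(1)$ refers to $T\to\infty$, uniformly over environments, histories and strategies.

An \emph{environment} consists of a key $\theta$ and an independent random partner for each slot of the life of $v$.
A partner holds some of the shares of $\theta$, has a rule for its hello and its action, and acknowledges according to P1 and P2.
There are no seeds or cancellations, so all histories of $v$ are clean.
The environment is \emph{regular} if it has three properties.\\
\emph{E1}: The partner of a trade slot $s$ holds each index with probability $\rho_s$.\\
\emph{E2}: From $t_0$ on, partners obey R2, and their hello in a trade slot is either the password or an independent uniform word.\\
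\emph{E3}: In a trade slot $s\ge t_0$, with probability at least $1-\eta$, the partner sends the password and forwards after a match.

We may let $v$ plan, before the hellos, what it will do after a match.
A slot from $t_0$ on is a \emph{skip} if $v$ knows the password, sends it, and plans to drop after a match.
We call $v$ \emph{fully paid} if every trade partner pays it with probability $p_1$.
By P2, this is the case if $v$ forwards after every match.

\begin{lemma}
Fix an environment with E1, a trade slot $u$ of the life of $v$, a history before slot $t\le u$, and any continuation.
One can give the $m=m_u(t)$ missing indices independent uniform variables $\xi_i\in[0,1]$, and mark them independently with probability $\nu$, so that the following hold with probability $1-o(1)$ for all $s\in[t,u]$.\\
\textit{(I)} No trade slot before $u$ brings two of these indices.\\
\textit{(II)} $m_u(s)\ge\#\{\text{marked } i:\xi_i<r_u(t)/r_u(s)\}$.
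Under E3, the threshold may be multiplied by $e^{\gamma k/W}$, where $k$ is the number of skips in $[\max\{t,u-W\},s)$.\\
\textit{(III)} If $v$ is fully paid, $m_u(s)\le\#\{i:\xi_i<r_u(t)/r_u(s)\}$.
\end{lemma}
\begin{IEEEproof}
A life contains at most $3(K+2)$ refresh slots.
Mark $i$ if all coins that could send it to $v$ in the remaining refresh slots say no, adding dummy coins to make the probability exactly $\nu$.

Before slot $u$, indices of $I_u$ arrive as payment only in slots $j\in[u-W,u)$.
Let $\lambda_{ij}$ be the probability that $i$ arrives as payment in slot $j$, given the past, the marks and the plan of $v$.
Then $\lambda_{ij}\le\alpha p_1\rho_j$, with equality if $v$ is fully paid.
Under E3, the partner both sends the password and holds $i$ with probability at least $\rho_j-\eta\ge1/4$.
In a skip, therefore, $\lambda_{ij}\le\alpha p_1\rho_j-\gamma/W$, and
\[
1-\lambda_{ij}\ge(1-\alpha p_1\rho_j)e^{\gamma/W}.
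\]

Two given indices arrive in one payment with probability at most $\alpha^2$.
The law of the arrivals in a trade slot is thus within $O(M^2\alpha^2)$ of the product law with the same marginals.
Over $W$ slots these errors sum to $O(M^2\kappa^2/W)=o(1)$, which also proves \textit{(I)}.

Under the product laws, we can generate the first arrivals by declaring that $i$ has not been paid before slot $s$ exactly when $\xi_i<\prod_{t\le j<s}(1-\lambda_{ij})$.
This is valid for history-dependent $\lambda_{ij}$: given the past, the $\xi_i$ of the unpaid indices remain independent and uniform below their thresholds.
Statements \textit{(II)} and \textit{(III)} follow.
\end{IEEEproof}

Let $J(y)$ count the indices with $\xi_i<y$, and let $J'(y)$ count the marked ones among them.
As $y$ decreases from $1$, both $J(y)/y$ and $J'(y)/y$ are martingales.
The maximal inequalities and a direct calculation give
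\begin{gather}
\Pr\big(\exists y:J(y)>\ell my\big)\le1/\ell,\label{eq:a}\\
\Pr\big(\exists y\in[y_0,1]:J'(y)<\nu my/2\big)\le4/(\nu my_0),\label{eq:b}\\
\Pr\big(J'(y)=0\big)\le e^{-\nu my}.\label{eq:c}
\end{gather}

The next lemma says that a node that follows the rules usually stays in good standing.
It does not require the partners to cooperate, because P2 also pays after a mismatch.

\begin{lemma}
Let $T$ be large, and let $v$ use a strategy in $\Sigma_v$ in an environment with E1.
In each trade slot in which its age lies in $[W,T-W)$, with probability at least $1-\eta/4$, it knows the password and is in good standing.
\end{lemma}
\begin{IEEEproof}
Let $v$ be born in slot $t_v$.
Couple its receipts with the \emph{ideal} receipts of a fully paid node, so that they differ only when $v$ drops after a match from $t_0$ on.
By R0, a match in a slot whose password $v$ does not know ever occurs with probability at most $T2^{-q}=o(1)$.
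We discard this event.

Call a trade slot $s$ \emph{early} if $s-t_v<(1-\delta)W$ and the ideal receipts reveal its password.
At such an age, $r_s(t_v)\ge\bar re^{\kappa p_1\delta/2}$.
By Lemma~2, \eqref{eq:M} and \eqref{eq:c}, a given slot is early with probability at most $\exp(-\nu\phi e^{\kappa p_1\delta/2})+o(1)$.

Call a trade slot $u\ge t_v+W$ \emph{spoiled} if it is ever off track under the ideal receipts, or if the ideal payment in an early slot contains an index of $I_u$.
We have $\Phi_u(t_v)=M\bar r$.
By \eqref{eq:a}, the upper bound $\phi_+$ is violated with probability at most $2\phi/\phi_++o(1)=\beta+o(1)$.
By \eqref{eq:b} with $y_0=\bar r/r_u(\tau_u)$ and by \eqref{eq:x}, the lower bound $\phi_-$ is violated with probability at most $\beta+o(1)$.
An early slot brings an index of $I_u$ with conditional probability at most $M\alpha$.
Summing over at most $W$ slots and using \eqref{eq:k1} gives another $\beta+o(1)$.
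Hence $u$ is spoiled with probability at most $3\beta+o(1)$.

Suppose that at most $\delta W$ slots are spoiled.
We use induction on the times $t$ at which the age lies in $[(1-\delta)W,T-W)$.
If payments have so far been lost only in early slots, every unspoiled $u\ge t_v+W$ has its ideal value $m_u(t)$ and is on track.
Fewer than $\delta W$ slots lie strictly between $t$ and $t_v+W$.
So $v$ is in good standing, and by R1 and R3 it loses no payment in slot $t$.
If in addition $t\ge t_v+W$ is an unspoiled trade slot, then $m_t(t)=\Phi_t(t)<1$, so $v$ knows the password.
By Markov's inequality, the total failure probability is at most $3\beta(1+(K+1)/\delta)+o(1)\le\eta/8+o(1)$.
\end{IEEEproof}

We now show that R1--R3 are strictly optimal.
The node may be uncertain about its environment, so we allow arbitrary mixtures of environments.

\begin{lemma}
Let $T$ be large.
Consider a mixture of regular environments, and a history of positive probability at which R1, R2 or R3 prescribes a move.
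Let $\sigma$ be a continuation that makes a different move there and satisfies R0.
Then some other continuation earns at least $\min\{w,c\}/2$ more than $\sigma$.
\end{lemma}
\begin{IEEEproof}
Let $t\ge t_0$ be the current slot.
Given the environment, future partners are independent of the past.

\textit{Step 1: upgrading a slot.}
Let $v$ run $\sigma$ on a virtual history, all of whose shares it has really received.
Suppose that $v$ really knows the current password, while $\sigma$ does not know it or chooses another word.
To \emph{upgrade} the slot, $v$ sends the password and forwards exactly after a match.
It reports to $\sigma$ the real hello and acknowledgment of the partner, with a simulated signal that is $f$ with probability $p_0$.

By R0 and E2, the hello of $\sigma$ would have matched with probability at most $2^{-q}$.
Outside this event, the partner would have dropped and paid with probability $p_1$, and $\sigma$ would have earned at most $0$.
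In the upgraded slot the partner also pays with probability $p_1$, and by E3 the expected payoff is at least $w$.
Thus the virtual history has the law generated by $\sigma$, up to total variation $T2^{-q}$.
Since $T^22^{-q}=o(1)$, upgrading gains at least $w$ times the expected number of upgraded slots, minus $o(1)$.

This settles R1, since the current slot can be upgraded.
For R2, dropping saves $c$ and changes nothing that $v$ observes.
It remains to treat R3, where $v$ is in good standing and $\sigma$ drops after a match on the password.

Let $\mathcal U$ be the set of slots $u\in(t+W/2,t+W]$ that are on track at $t$ and have no refresh slot in $[\tau_u,u]$.
Since $x/\kappa\le\delta$, these slots have $\tau_u>t$, and
\[
|\mathcal U|\ge W/2-3\delta W-O(1)\ge W/3 .
\]
Let $X$ count the slots of $\mathcal U$ whose passwords $v$ fails to know under $\sigma$.
Slot $t$ changes a given $m_u$ with probability at most $M\alpha=o(1)$, and changes $r_u$ by a factor $1+o(1)$.
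We may therefore ignore it when applying Lemma~2.

\textit{Step 2: the case $\mathbb E X\ge W/12$.}
Let $\pi$ be the continuation that obeys R0 and R1 and forwards exactly after matches, starting now.
In a later trade slot $s$, let $w_s\in[w,B]$ be the expected payoff, given the environment, from sending the password and forwarding exactly after a match.
Up to $O(2^{-q})$, the continuation $\pi$ earns $w_s$ if it knows the password and $0$ otherwise.
To the same accuracy, $\sigma$ earns at most $w_s+c$ in a skip, at most $0$ if it does not know the password, and at most $w_s$ otherwise.
Hence the advantage of $\pi$ is at least
\begin{equation}\label{eq:adv}
wW/12-c-B\,\mathbb E_\pi Y-c\,\mathbb E_\sigma S-o(1),
\end{equation}
where $Y$ counts the later trade slots with unknown password, and $S$ counts the later skips.

By Lemma~2\textit{(III)}, a slot that is on track contributes at most $\phi_++o(1)$ to $\mathbb E_\pi Y$.
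Good standing and $T\phi_+\le\delta W$ then give $\mathbb E_\pi Y\le3\delta W+o(W)$.

Call a skip in slot $s$ \emph{heavy} if there are at least $\phi_+W$ skips in $[\max\{t+1,s-W\},s)$.
Any $W$ consecutive slots contain at most $\lceil\phi_+W\rceil$ skips that are not heavy, so there are at most $\delta W+O(1)$ of these.
All but $3\delta W+O(1)$ of the later trade slots $s$ are on track at $t$ and have $\tau_s\ge t$, and so satisfy $\Phi_s(t)\ge\phi_-$.
A skip in slot $s$ requires $m_s(s)=0$.
By Lemma~2\textit{(II)}, \eqref{eq:c} and \eqref{eq:k2}, such a slot is a heavy skip with probability at most
\[
\exp(-\nu\phi_-e^{\gamma\phi_+})+o(1)\le\phi_++o(1).
\]
Hence $\mathbb E_\sigma S\le5\delta W+o(W)$.
The quantity \eqref{eq:adv} is at least $(w/12-8B\delta-o(1))W$, which tends to infinity.

\textit{Step 3: the case $\mathbb E X<W/12$.}
Let $Q$ be the law of play under $\sigma$, given that the current partner does not pay.
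This event has probability $1-p_0>1/2$, so $\mathbb E_QX<W/6\le|\mathcal U|/2$.

Fix $u\in\mathcal U$.
Apply \eqref{eq:b} with $y_0=r_u(t)/r_u(\tau_u)$.
By \eqref{eq:x}, $\nu m_u(t)y_0\ge\nu\phi_-e^{xp_1/2}\ge16$, so $Q(m_u(\tau_u)\le1)\le1/4+o(1)$.
If $m_u$ falls from at least $2$ to $0$ between $\tau_u$ and $u$, then it passes through $1$, except with probability $o(1)$, by Lemma~2\textit{(I)}.
Once it equals $1$, the last index fails to arrive before slot $u$ with conditional probability at least $(1-\alpha)^{u-\tau_u}=e^{-x}-o(1)$.
Therefore
\begin{equation}\label{eq:piv}
\sum_{u\in\mathcal U}Q\big(m_u(u)=1\big)\ge\frac{e^{-x}|\mathcal U|}{4}-o(W)\ge\frac{e^{-x}W}{13}.
\end{equation}

Now let $v$ forward in slot $t$ and tell $\sigma$ that it dropped.
With probability $1-p_0/p_1$, it hides the acknowledgment from $\sigma$ and reports an empty one.
Then $\sigma$ sees a payment with probability $p_0$, as it would after dropping.
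With probability $p_1-p_0$ there is a hidden payment, and in that case the virtual play has law $Q$.
Let $v$ upgrade every slot whose password is completed by the hidden payment.

Given the environment and the match, the current partner holds any given index with probability at least $\rho_t-\eta\ge1/4$.
Each signal has probability at least $\mu$ for every partner, so this bound is still $\mu/4$ after we also condition on the signal of $v$.
Given the environment and that signal, the later virtual play is independent of the current partner and its coins.
So if $m_u(u)=1$ virtually, the hidden payment contains the missing index with probability at least $\alpha\mu/4$.
By Step 1, \eqref{eq:piv} and \eqref{eq:k2}, the net gain is at least
\[
w(p_1-p_0)\frac{\alpha\mu}{4}\cdot\frac{e^{-x}W}{13}-c-o(1)\ge c-o(1).
\]
This completes the proof.
\end{IEEEproof}

\subsection{Equilibrium of the whole network}
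From now on $T$ is fixed and large enough for Lemmas 3 and 4, and $o(1)$ refers to $N\to\infty$.

\begin{lemma}
Under either matching, and uniformly over profiles in $\prod_v\Sigma_v$ and over time, the following hold.\\
\textit{(I)} In each trade slot $t\ge t_0$, with probability $1-o(1)$, at least $(1-2\eta/3)N$ nodes have clean histories, are in good standing, and know the password of the key of Lemma~1.\\
\textit{(II)} For each node $v$ born after $t_0-T$, some mixture of regular environments reproduces the law of its history and of its partners' actions within total variation $o(1)$.
This holds simultaneously for all strategies of $v$ that follow P1 and P2.\\
\textit{(III)} Given its own hellos and actions, every possible clean history of such a node has probability at least $\zeta$, where $\zeta>0$ does not depend on $N$ for large $N$.
\end{lemma}
\begin{IEEEproof}
Consider a window of Lemma~1.
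Its key can be read from the state at any slot of the window, by taking the most common word for each index.
Partners are uniformly chosen.
Hence a node born in the window has probability $o(1)$ of receiving a wrong word, seeding, or having a meeting cancelled during the window.
By Markov's inequality, these statements and those of Lemma~1 remain true conditionally on the state at a given slot, outside a set of states of probability $o(1)$.

\textit{(I)} Condition on such a state at slot $t-T$.
By (L2), each node present in slot $t$ faces an environment with E1, up to total variation $o(1)$.
Lemma~3 applies to all but a fraction $2/K+o(1)\le\eta/4+o(1)$ of these nodes.
The fraction in question thus has conditional mean at least $1-\eta/2-o(1)$, and by (L1) its variance is $O(1/N)$.

\textit{(II)} Let $v$ be born in slot $t_v$.
Use the window $[t_v-T,t_v+T]$, and condition on the state at $t_v$.
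By (L2), the partners may be taken independent, each distributed as a uniformly chosen node of its slot.
For all states outside a set of probability $o(1)$, a change of $o(1)$ in these laws makes the environment regular.
Indeed, E1 follows from Lemma~1, E2 from R0--R2, and E3 from \textit{(I)}, R1 and R3.
Averaging over the state gives the mixture.

\textit{(III)} See Appendix C.
\end{IEEEproof}

\begin{theorem}
Let $0<\mu<1/2$, $\varepsilon>0$ and $\frac bc>\frac1{1-p_e}$.
There is $T_0$ such that every lifetime $T\ge T_0$ admits finite message sets and constants $C$ and $N_0$ with the following properties for all even $N\ge N_0$.\\
\textit{(I)} Under stranger matching there is a Nash equilibrium in which, in any $T$ consecutive slots after slot $C\log N$, the expected number of forwarded packets is at least $(1-\varepsilon)NT$.\\
\textit{(II)} Under uniform matching there is a $(C/N)$-equilibrium with the same property.
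\end{theorem}
\begin{IEEEproof}
First regard P1 and P2 as moves of nature.
Each node then has finitely many pure strategies and perfect recall.
We may identify $\Sigma_v$ with the shift-invariant mixtures of pure strategies that obey R1--R3.
This is a nonempty compact convex set.
The payoff of $v$ depends on finitely many strategies and is linear in each.
We use the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}: a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.
Applied to best responses on $\prod_v\Sigma_v$, it gives a profile in which every $v$ is optimal within $\Sigma_v$.

Next we remove the restriction to $\Sigma_v$.
The decision problem of $v$ against this profile is invariant under shifts.
Solve it by backward induction, mixing uniformly over the optimal moves at every possible history.
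The result is an optimal strategy that is symmetric, and hence satisfies R0.
Suppose that it violates one of R1--R3 at a possible clean history.
By Lemma~5\textit{(II)} and \textit{(III)}, all continuation payoffs at that history differ by $o(1)$ from those in a mixture of regular environments.
Lemma~4 then gives an improvement of $\min\{w,c\}/2-o(1)$, which is a contradiction for large $N$.
So $\Sigma_v$ contains a strategy that is optimal among all those that follow P1 and P2.

Finally, consider a strategy that violates P1 or P2.
The node can imitate it by computing the irregular messages privately and sending the regular ones.
The two strategies produce the same observations until $v$ takes part in an echo.
Under stranger matching this never happens, so the profile is a Nash equilibrium.
Under uniform matching it happens with probability at most $T2^T/(N-1)$, so the gain is $O(1/N)$.

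By Lemma~5\textit{(I)}, R1 and R3, the expected fraction of nodes that forward in a trade slot $t\ge t_0$ is at least $1-4\eta/3-o(1)\ge1-\varepsilon/2$.
Any $T$ consecutive slots contain at most $3(K+2)\le\varepsilon T/2$ refresh slots, and $t_0=O(\log N)$.
\end{IEEEproof}

\begin{remark}
\textit{(I)} The threshold does not involve $\mu$.
It says only that forwarding is worth its cost, and it lies below the threshold $1/[(1-2\mu)(1-p_e)]$ obtained in \cite{Tang} with a public reputation system.
The stability notions differ: Theorem~1 concerns all history-dependent deviations of one node, while \cite{Tang} concerns the replicator dynamics of three strategies.

\textit{(II)} For fixed $b,c,p_e,\mu,\varepsilon$, a book has $O(T\log T)$ bits, and a payment contains at most $\kappa M$ shares on average.
Averaged over a frame, a node sends $O(\log T)$ control bits per slot, whatever $N$ is.
In a large enough network this is less than the length of one address.
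\end{remark}

\section{Limits of cooperation enforcement}
We now show that no other protocol can improve three features of Theorem~1\textit{(I)}.

\begin{theorem}
Consider any Nash equilibrium under stranger matching, with any lifetime $T$ and any finite message sets.\\
\textit{(I)} If $\frac bc<\frac1{1-p_e}$, no packet is ever forwarded.\\
\textit{(II)} If there are no acknowledgments, no packet is ever forwarded.\\
\textit{(III)} A node that leaves by slot $\frac13\log_2N$ forwards $O(N^{-1/3})$ packets in expectation, with a constant that depends only on $T$, $b$ and $c$.
\end{theorem}
\begin{IEEEproof}
\textit{(I)} Let $F_t$ be the expected number of packets forwarded up to slot $t$.
Every node can secure payoff $0$.
Summing over the nodes born by slot $t$ gives $BF_{t+T}\ge cF_t$.
If $c>B$ and some $F_t>0$, then $F_t$ grows exponentially, which contradicts $F_t\le Nt$.

\textit{(II)} The action of a node affects only the signal of its partner, and this can no longer affect anything the node observes.
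The node can drop every packet, choose its hellos as before, and receive the same service.

\textit{(III)} Expose the cone of the node back to slot $1$.
It has at most $N^{1/3}$ positions.
With probability $1-O(N^{-1/3})$, no position is repeated and no meeting in it is cancelled.
Up to this error, the partners of the node are independent and unaffected by its behavior.

Let the node always drop, and run its equilibrium strategy on a virtual history.
In each meeting it draws a virtual acknowledgment from the conditional law given the two hellos, its own signal, and the action that the strategy chose.
With independent partners, the virtual history has the original law and is independent of the next partner.
The expected service is therefore unchanged, while all forwarding costs are saved.
In equilibrium, these costs must be $O(N^{-1/3})$.
\end{IEEEproof}

\begin{remark}
Part \textit{(II)} is the usual argument for the necessity of records or money among strangers.
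It fails once partners can talk after forwarding.
A node still cannot influence its future partners, but its action decides what it learns about the secret that they share.
Part \textit{(III)} measures the time needed to create this correlation.
\end{remark}

\section{Conclusion and Discussion}
In the one-hop forwarding game, a self-organized network can create its own substitute for a reputation system.
Whenever forwarding is worth more than its cost, anonymous strangers with a sufficiently long fixed lifetime can forward nearly all packets in equilibrium, in every large network and despite packet loss and observation errors.

The result has clear limits.
It proves existence, and universal dropping remains an equilibrium.
Rules R1--R3 are strictly optimal, but under stranger matching a node is indifferent about its acknowledgments, so the absence of a message cost matters.
We consider only unilateral deviations, and we rely on newcomers being ignorant; a key that is published to them has no value.
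The constants are far too large for practical use.
Exact equilibrium under uniform matching, costly or corrupted control messages, evolutionary stability, and multi-hop routes remain open.

\section*{Appendix}

\subsection{Notations}
\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$N$, $T$ & network size, lifetime of a node\\
$B$, $c$ & expected benefit and cost of forwarding\\
$p_1$, $p_0$ & chance of $f$ after forwarding, dropping\\
$W$, $L$ & frame length, period of the passwords\\
$M$, $q$ & shares per password, bits per share\\
$\alpha$ & chance that a held share enters a payment\\
$\rho_t$ & limiting fraction holding a given index\\
$m_u(t)$ & shares of slot $u$ missing at time $t$\\
$r_u(t)$ & chance that full payment omits a share\\
$t_0$ & first slot in which R1--R3 apply\\
\hline
\end{tabular}
\end{center}

\subsection{Proof of Lemma 1}
We show that the conclusion is reached within $O(\log N)$ frames from an arbitrary state, which gives uniformity in $t$.
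The numbers of indices and bits do not depend on $N$.
It thus suffices to treat one bit of one index, and we write this bit as $\pm1$.

Let $V_k$ be the set of nodes that take part in both refresh $k$ and refresh $k+1$, so that $|V_k|=aN+O(1)$.
Let $y_k$ be the fraction of $V_k$ holding the index after refresh $k$, and let $z_k$ be the mean bit of these holders.
Up to total variation $O(1/N)$, a participant of refresh $k+1$ receives a word in each of the three slots independently with probability $ay_k/2$, and the bits it receives are independent with mean $z_k$.
The majority of three such bits has mean $z_k+(z_k-z_k^3)/2$.
Given the past, we therefore have, up to errors $O(1/N)$,
\begin{align}
\mathbb E\,y_{k+1}&=g(y_k)+N^{-1/4}(1-g(y_k)),\label{eq:y}\\
\mathbb E\,y_{k+1}z_{k+1}&=g(y_k)z_k+(ay_k/2)^3(z_k-z_k^3)/2.\label{eq:z}
\end{align}
By (L1), both conditional variances are $O(1/N)$.
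The same formulas hold for averages over any fixed set of order $N$ participants.
By Chebyshev's inequality, with probability $1-o(1)$ all deviations from these means during $O(\log N)$ frames are at most $N^{-1/3}$.

After one step, $y_k\ge N^{-1/4}/2$.
The map $g$ is increasing and concave, with $g(0)=0$ and $g'(0)=3a/2>1$.
Hence $y_k=y^*+o(1)$ after $O(\log N)$ steps, and this persists.
From then on, \eqref{eq:y} and \eqref{eq:z} give
\[
z_{k+1}=\big(1-O(N^{-1/4})\big)\big(z_k+\lambda_k(z_k-z_k^3)/2\big)+\omega_k,
\]
where $\lambda_k=(ay_k/2)^3/g(y_k)\in[0.02,1]$, and $\omega_k$ has conditional second moment $O(1/N)$.

Fix a large constant $A$.
Given the past and the three matchings, the new entries of different nodes are independent.
Count a blank as $0$.
An entry has variance bounded away from zero if its node meets a participating holder, and with probability $1-O(1/N)$ a positive fraction of $V_{k+1}$ does so.
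By the Berry--Esseen theorem, $|z_{k+1}|\ge A/\sqrt N$ with conditional probability at least some $c_A>0$, for large $N$.
This therefore happens within $\log N$ steps with probability $1-o(1)$.

While $A/\sqrt N\le|z_k|\le1/2$, the drift multiplies $z_k$ by at least $1.0075-o(1)$.
So $|z_{k+1}|\ge1.005|z_k|$, except with probability $O(1/(Nz_k^2))$.
These probabilities form a geometric series with sum $O(A^{-2})$.
Once $|z_k|\ge1/2$, each step multiplies $1-|z_k|$ by at most $0.9925$, up to an additive error $O(N^{-1/4})$.
Thus $|z_k|=1-o(1)$ after $O(\log N)$ steps, and its sign then stays fixed for the rest of the period considered.

The bound on the number of steps does not depend on $A$, and $A$ is arbitrary, so the failure probability is $o(1)$.
Finally, apply \eqref{eq:y} and \eqref{eq:z} to the nodes of a trade slot $s$ that took part in the latest refresh.
They form a fraction $\rho_s/y^*+O(1/N)$ of the network, and all other books are blank.
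For refresh slots, the claim is $y_k=y^*+o(1)$.
\hfill$\blacksquare$

\subsection{Proof of Lemma 5(III)}
Let $v$ choose its trade hellos and its actions uniformly at random.
Here a constant means a positive number that does not depend on $N$, the birth slot or the profile.

Let $H_i$ be the event that all $T$ partners of $v$ hold index $i$, and that those met in refresh slots are participants.
By Lemma~1 and (L2), $\Pr(H_i)\ge2^{-T}$ for large $N$.
Given all matchings, the patterns of blanks of different indices are independent and identically distributed.
There are at most $LM$ indices, so Jensen's inequality gives $\Pr(\bigcap_iH_i)\ge2^{-TLM}$.

For each trade slot $s$ of $v$, choose an index $i_s\in I_s$.
Set to ``no'' every coin that could send $i_s$ to the partner of slot $s$ earlier in that partner's life.
This fixes at most $T^2$ coins, and so lowers the probability by a factor of at most $2^{T^2}$.
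It changes no other partner's book if the partners' cones over the last $2T$ slots are disjoint, which fails with probability $O(1/N)$.
We also discard the events, of probability $o(1)$, that a meeting of $v$ is cancelled or that some partner has an unclean history or a wrong word.

With at least constant probability, therefore, every partner holds all the shares that it is permitted to send, and no trade partner knows the current password.
By R0, each of their hellos is then uniform.
Each signal has probability at least $\mu$.
Each permitted set of indices in an acknowledgment has at least constant probability, as does each outcome of the coins of $v$ that involves no seed.

A clean history $h$ is consistent with some key, so one of its shifts is consistent with the actual key.
We have shown that $v$ has this shifted history with at least constant probability.
The law of play is invariant under shifts, and there are at most $2^{qLM}$ of them.
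Hence $h$ itself has at least constant probability.
\hfill$\blacksquare$

\end{document}
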